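# A Short Proof of the Limit Theorems for Kernel Estimation of Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quantile sensitivity can be estimated from simulation output by evaluating a kernel regression at the sample quantile. We give a short, self-contained proof of the consistency and asymptotic normality of this estimator, due to Liu and Hong, under weaker smoothness and bandwidth conditions than theirs. One argument covers independent output and stationary ϕ-mixing output with $\sum_k\sqrt{\phi(k)}<\infty$. It uses one derivative of the kernel in place of four, and it quotes no central limit theorem. The published statement needs four amendments, and we show by examples that it is false if any one is omitted. The bias constant must be corrected. For dependent output, the variance must be assumed to converge. A tail term, negligible for the normal kernel, must be accounted for. Finally, identifying the limit with the quantile sensitivity requires an additional regularity condition.

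**Keywords:** quantile sensitivity; kernel method; ϕ-mixing; central limit theorem

## 1. INTRODUCTION

Risk limits and service guarantees are often stated in terms of quantiles. When the underlying model depends on a parameter, the derivative of the quantile shows how much an error in that parameter matters and in which direction the parameter should be adjusted. Usually this derivative has to be estimated by simulation.

Hong [1] expressed the derivative as a conditional expectation and estimated it by batching. Liu and Hong [2] introduced the kernel estimator considered here, which attains the rate $n^{-2/5}$, and studied it for terminating and steady-state simulations. Related estimators for portfolios appear in Gourieroux et al. [3] and Tasche [4]. Jiang and Fu [5] later simplified the analysis of the batching estimator, and Peng et al. [6] placed the kernel estimator and two other estimators in a common asymptotic framework. Kato [7] treated a similar plug-in problem in quantile regression. For ϕ-mixing output, the proof in [2] is the only one we know.

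That proof expands the kernel to fourth order around the true quantile. It finds the mean and variance of each resulting sum, using repeated integration by parts, and it invokes the asymptotic normality of the sample quantile (Sen [8] in the dependent case). The limit theorems at the true quantile are four further lemmas, proved in a supplement.

This article replaces these steps with two short arguments. First, we center the kernel sum before moving its argument. The effect of the sample quantile is then bounded by the integral of a first derivative over a short interval, and one variance bound controls both the derivative and the length of the interval. Second, we prove the central limit theorem at the true quantile by showing that the error in the characteristic function is almost subadditive. This needs neither gaps between blocks nor a higher-moment inequality for mixing sums. Beyond textbook probability, we quote only the covariance inequality for ϕ-mixing sequences, which [2] also uses.

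Both arguments have precedents. Separating a plug-in statistic into its mean and a centered process is the usual stochastic equicontinuity method (Andrews [9]). Comparing characteristic functions over adjacent blocks of fixed length is the scheme of Newman [10] for associated variables; see also Arab and Oliveira [11]. Telescoping before applying a covariance bound is familiar from Rio [12] and Neumann [13]. Central limit theorems for mixing arrays are known under weaker conditions (Utev [14]), so we do not claim Lemma 4 below as a new result. Our contribution is the short, complete proof and the corrected statement.

Section 2 sets out the estimator and the assumptions. Section 3 proves consistency and asymptotic normality. Section 4 compares the results with the statements in [2] and gives the counterexamples, and Section 5 concludes. Two classical lemmas are proved in the Appendix.

## 2. BACKGROUND

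Let $L(\theta)$ be a simulation output with distribution function $F(\cdot\,;\theta)$ and pathwise derivative $D(\theta)$. For $0<\alpha<1$, its quantile $q_\alpha(\theta)$ satisfies $F(q_\alpha(\theta);\theta)=\alpha$. Fix $\theta$ and write $L,D,F,q$ for these objects. As in [2], $(L,D)$ has a joint density $f$, and
$$g_m(x)=\int t^m f(x,t)\,dt,\qquad h_m(x)=\int |t|^m f(x,t)\,dt .$$
The kernel $K$ is a bounded symmetric density with $\kappa=\int u^2K(u)\,du<\infty$ and $uK(u)\to0$ as $|u|\to\infty$.

The observations $(L_i,D_i)$, $i\ge1$, form a strictly stationary sequence of copies of $(L,D)$. Let $\mathcal F_j$ and $\mathcal G_j$ be the σ-algebras generated by the observations with $i\le j$ and $i\ge j$, respectively, and put
$$\phi(d)=\sup\{|\Pr(B\mid A)-\Pr(B)|:\ j\ge1,\ A\in\mathcal F_j,\ \Pr(A)>0,\ B\in\mathcal G_{j+d}\}.$$

**ASSUMPTION 1:** $K$ is continuously differentiable, $(K')^2$ is integrable, and $uK'(u)\to0$ as $|u|\to\infty$.

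**ASSUMPTION 2:** $E[D^2]<\infty$, the functions $g_0,g_1,g_2$ are continuous at $q$, and $g_0(q)>0$.

**ASSUMPTION 3:** $\sum_{d\ge1}\sqrt{\phi(d)}<\infty$.

**REMARK 1:** These assumptions hold under the hypotheses of each of Theorems 1–4 of [2]. A terminating simulation gives independent observations, which is the case $\phi\equiv0$.

Let $\hat q$ be the $\lceil n\alpha\rceil$-th smallest of $L_1,\dots,L_n$, and let $\delta=\delta_n>0$ be a bandwidth. The estimator and its target are
$$\bar V_n=\frac{\sum_{i=1}^n D_iK\big((\hat q-L_i)/\delta\big)}{\sum_{i=1}^n K\big((\hat q-L_i)/\delta\big)},\qquad \lambda=\frac{g_1(q)}{g_0(q)}=E[D\mid L=q].$$
Ratios are set to zero when this denominator vanishes. We will see that the probability of that event tends to zero.

The dependence on $\theta$ enters only through the following identity of Hong [1], which we prove in the Appendix.

**LEMMA 1:** Suppose that Assumption 2 holds, that $L(\cdot)$ has an integrable Lipschitz constant and is almost surely differentiable at $\theta$, and that $q_\alpha(\cdot)$ is differentiable at $\theta$. Suppose also that $\partial_\theta F$ exists near $(q,\theta)$ and is continuous at that point. Then $q'_\alpha(\theta)=\lambda$.

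We use two tools. The first is the covariance inequality (Billingsley [15], Lemma 1, p. 170). If $U$ and $V$ are square integrable and measurable with respect to $\mathcal F_j$ and $\mathcal G_{j+d}$, respectively, then $\operatorname{Cov}(U,V)=E[UV]-E[U]E[V]$ satisfies
$$|\operatorname{Cov}(U,V)|\le4\sqrt{\phi(d)}\,\|U\|_2\|V\|_2. \tag{1}$$
The cited lemma has the constant 2 for real variables. Taking real and imaginary parts gives (1) for complex ones. Summing over pairs shows that, under Assumption 3,
$$\operatorname{Var}\Big[\sum_{i=1}^n\xi(L_i,D_i)\Big]\le Cn\,E[\xi(L,D)^2] \tag{2}$$
for every real square-integrable $\xi$, with $C=1+8\sum_d\sqrt{\phi(d)}$. Below, $C$ denotes a constant that may change from line to line.

The second tool is Bochner's lemma (Parzen [16]) at a moving point. It is also proved in the Appendix.

**LEMMA 2:** Let $H$ and $w$ be integrable, with $uH(u)\to0$ as $|u|\to\infty$ and $w$ continuous at $q$. Then
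$$\int H(u)\,w(y-\delta u)\,du\to w(q)\int H(u)\,du\qquad\text{as }(y,\delta)\to(q,0).$$

Under Assumption 1, we may take $H=K$, $K^2$ or $(K')^2$.

## 3. TERMINATING AND STEADY-STATE SIMULATIONS

We treat the two kinds of simulation together. Consider two choices of a weight $W$, each with a pair of integrable functions that are continuous at $q$:

- $W=1$, with $w_1=w_2=g_0$;
- $W=D-\lambda$, with $w_1=g:=g_1-\lambda g_0$ and $w_2=g_2-2\lambda g_1+\lambda^2g_0$.

Note that $g(q)=0$. For either choice, and for bounded $H$,
$$E\Big[W^kH\Big(\frac{y-L}{\delta}\Big)\Big]=\delta\int H(u)\,w_k(y-\delta u)\,du,\qquad k=1,2. \tag{3}$$
With $W_i$ the weight of the $i$-th observation, define
$$T_n(y)=\frac1{n\delta}\sum_{i=1}^nW_iK\Big(\frac{y-L_i}{\delta}\Big),\qquad m_n(y)=E[T_n(y)]=\int K(u)\,w_1(y-\delta u)\,du,$$
$$Z_n(y)=\sqrt{n\delta}\,[T_n(y)-m_n(y)].$$
Let $Q_n$ be the value of $T_n(\hat q)$ for $W=1$. When $Q_n>0$,
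$$\bar V_n-\lambda=T_n(\hat q)/Q_n\qquad\text{with }W=D-\lambda. \tag{4}$$

### 3.1. Consistency

The next lemma removes the sample quantile from the centered sum. It serves both limit theorems.

**LEMMA 3:** Suppose that Assumptions 1–3 hold, $\delta\to0$ and $n\delta^2\to\infty$. Then $\hat q-q=O_p(n^{-1/2})$. For either weight, $Z_n(q)=O_p(1)$ and $Z_n(\hat q)-Z_n(q)\xrightarrow{P}0$.

**PROOF:** Fix $M>0$, and let $y_\pm=q\pm M/\sqrt n$ and $I_n=[y_-,y_+]$. Let $F_n$ be the empirical distribution function of $L_1,\dots,L_n$. If $\hat q\notin I_n$, then $F_n(y_+)<\alpha$ or $F_n(y_-)\ge\alpha$. For large $n$, both $F(y_+)-\alpha$ and $\alpha-F(y_-)$ exceed $g_0(q)M/(2\sqrt n)$. Since $\operatorname{Var}F_n(y_\pm)\le C/n$ by (2), Chebyshev's inequality gives
$$\limsup_{n\to\infty}\Pr\{\hat q\notin I_n\}\le C/M^2, \tag{5}$$
with $C$ independent of $M$. This proves the first claim.

Because $K'$ is bounded and continuous and $E|W|<\infty$, we may differentiate under the expectation. Thus $Z_n$ is continuously differentiable, and $Z_n'(y)$ is again a centered sum. By (2) and (3),
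$$E[Z_n(q)^2]\le C\int K(u)^2w_2(q-\delta u)\,du,\qquad E[Z_n'(y)^2]\le\frac C{\delta^2}\int K'(u)^2w_2(y-\delta u)\,du .$$
By Lemma 2, both integrals are bounded for $(y,\delta)$ near $(q,0)$. Hence $Z_n(q)=O_p(1)$, and for large $n$,
$$E\big[|Z_n(\hat q)-Z_n(q)|\,1_{\{\hat q\in I_n\}}\big]\le\int_{I_n}E|Z_n'(y)|\,dy\le\frac{CM}{\sqrt n\,\delta}\to0 .$$
Combining this with (5) and letting $M\to\infty$ proves the last claim. □

**THEOREM 1:** Suppose that Assumptions 1–3 hold, $\delta\to0$ and $n\delta^2\to\infty$. Then $\bar V_n\xrightarrow{P}\lambda$.

**PROOF:** For either weight, Lemmas 2 and 3 give
$$T_n(\hat q)=m_n(\hat q)+Z_n(\hat q)/\sqrt{n\delta}\xrightarrow{P}w_1(q).$$
So $Q_n\xrightarrow{P}g_0(q)>0$, and the numerator in (4) tends in probability to $g(q)=0$. □

### 3.2. Asymptotic Normality

It remains to find the limit law of $Z_n(q)$ and to expand the deterministic function $m_n$. We begin with the limit law.

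**LEMMA 4:** Suppose that Assumption 3 holds. Let $X_{n,j}=\xi_n(L_j,D_j)$ be real variables with mean zero, such that $nE[X_{n,1}^2]$ is bounded and $nE|X_{n,1}|^s\to0$ for some $s\in(2,3]$. If $\operatorname{Var}\big[\sum_{j=1}^nX_{n,j}\big]\to\tau^2$, then $\sum_{j=1}^nX_{n,j}\Rightarrow\tau\cdot N(0,1)$.

**PROOF:** Fix $t\in\mathbb R$. For a given $n$, write
$$X_j=tX_{n,j},\qquad S_m=\sum_{j=1}^mX_j,\qquad v_m=E[S_m^2],\qquad \varepsilon_m=\big|E[e^{\mathrm iS_m}]-e^{-v_m/2}\big| .$$
By Lévy's continuity theorem, it is enough to show that $\varepsilon_n\to0$.

Fix an integer $p\ge1$, and let $m\ge1$ and $1\le l\le p$. Put $S'=S_{m+l}-S_m$, which has the law of $S_l$. We telescope one exponential forward and the other backward:
$$e^{\mathrm iS_m}-1=\sum_{j=1}^m e^{\mathrm iS_{j-1}}(e^{\mathrm iX_j}-1),\qquad e^{\mathrm iS'}-1=\sum_{k=m+1}^{m+l}(e^{\mathrm iX_k}-1)\,e^{\mathrm i(S_{m+l}-S_k)} .$$
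Term $j$ of the first sum is $\mathcal F_j$-measurable and has modulus at most $|X_j|$. Term $k$ of the second is $\mathcal G_k$-measurable and has modulus at most $|X_k|$. At most $\min(d,p)$ of the pairs $(j,k)$ have $k-j=d$. Therefore (1) gives
$$|\operatorname{Cov}(e^{\mathrm iS_m},e^{\mathrm iS'})|\le4a_pv_1,\qquad\text{where } a_p=\sum_{d\ge1}\min(d,p)\sqrt{\phi(d)} .$$
The same count of pairs gives
$$\big|e^{-v_{m+l}/2}-e^{-v_m/2}e^{-v_l/2}\big|\le\tfrac12|v_{m+l}-v_m-v_l|=|\operatorname{Cov}(S_m,S')|\le4a_pv_1 .$$
Since $|ab-a'b'|\le|a-a'|+|b-b'|$ for numbers in the closed unit disc, we obtain
$$\varepsilon_{m+l}\le\varepsilon_m+\varepsilon_l+8a_pv_1. \tag{6}$$

For a single block, use $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^s$ and $|e^{-v/2}-1+v/2|\le v^{s/2}$. With the inequalities of Jensen and Minkowski, these give
$$\varepsilon_l\le2E|S_l|^s\le2p^sE|X_1|^s .$$
Cut $\{1,\dots,n\}$ into $\lceil n/p\rceil$ consecutive blocks of length at most $p$. Iterating (6) yields
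$$\varepsilon_n\le\lceil n/p\rceil\big(2p^sE|X_1|^s+8a_pv_1\big).$$
Hence $\limsup_n\varepsilon_n\le Ca_p/p$, with $C$ independent of $p$. By Assumption 3 and dominated convergence, $a_p/p\to0$ as $p\to\infty$. □

From now on $W=D-\lambda$. Write $Z_n(q)=\sum_{i=1}^nX_{n,i}$, where
$$X_{n,i}=\frac1{\sqrt{n\delta}}\Big\{W_iK\Big(\frac{q-L_i}\delta\Big)-E\Big[WK\Big(\frac{q-L}\delta\Big)\Big]\Big\},\qquad \beta_n=\frac{\operatorname{Var}Z_n(q)}{nE[X_{n,1}^2]} .$$
The last denominator is positive for large $n$, because $(L,D)$ has a density and $g_0(q)>0$. The ratio $\beta_n$ is the one defined in [2, Section 4.2]. It is bounded by (2), and it equals 1 for independent observations. As in [2], we write $\beta_\infty$ for its limit.

Suppose that $g_0$ and $g_1$ are twice continuously differentiable on $[q-2\eta,q+2\eta]$ for some $\eta>0$. Define
$$\mu_\infty=\frac{\sqrt c\,\kappa}{2}\cdot\frac{g_0(q)g_1''(q)-g_1(q)g_0''(q)}{g_0(q)^2},\qquad \sigma_\infty^2=\frac{g_0(q)g_2(q)-g_1(q)^2}{g_0(q)^3}\int K(u)^2du,$$
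where $c=\lim n\delta^5$. The contribution of the tails of the kernel to the bias is
$$r_n(y)=\int_{|\delta u|>\eta}K(u)\,g(y-\delta u)\,du,\qquad B_n=\sqrt{n\delta}\;r_n(\hat q)/Q_n .$$

**THEOREM 2:** Suppose that Assumptions 1–3 hold and that $g_0,g_1$ are twice continuously differentiable on $[q-2\eta,q+2\eta]$. Suppose that, for some $\gamma>0$, $E|D|^{2+\gamma}<\infty$ and $h_{2+\gamma}$ is continuous at $q$. If $n\delta^2\to\infty$, $n\delta^5\to c\in[0,\infty)$ and $\beta_n\to\beta_\infty$, then
$$\sqrt{n\delta}\,(\bar V_n-\lambda)-B_n\Rightarrow\mu_\infty+\sqrt{\beta_\infty}\,\sigma_\infty\cdot N(0,1). \tag{7}$$
If in addition $|u|^3K(u)\to0$ as $|u|\to\infty$, or $g$ is bounded, then $B_n\xrightarrow{P}0$, and so
$$\sqrt{n\delta}\,(\bar V_n-\lambda)\Rightarrow\mu_\infty+\sqrt{\beta_\infty}\,\sigma_\infty\cdot N(0,1). \tag{8}$$

**PROOF:** By (4) and Lemma 3,
$$\sqrt{n\delta}\,(\bar V_n-\lambda)-B_n=\frac{Z_n(q)+\sqrt{n\delta}\,[m_n(\hat q)-r_n(\hat q)]}{Q_n}+o_p(1), \tag{9}$$
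and we know that $Q_n\xrightarrow{P}g_0(q)$.

Consider first $Z_n(q)$. By (3) and Lemma 2,
$$nE[X_{n,1}^2]=\int K(u)^2w_2(q-\delta u)\,du-\delta\,m_n(q)^2\to w_2(q)\int K(u)^2du=g_0(q)^2\sigma_\infty^2 .$$
Let $s=\min(3,2+\gamma)$. Since $K$ is bounded and $|W|^s\le C(1+|D|^{2+\gamma})$, Lemma 2 also gives
$$nE|X_{n,1}|^s\le C(n\delta)^{1-s/2}\int K(u)\,(g_0+h_{2+\gamma})(q-\delta u)\,du\to0 .$$
Thus $Z_n(q)\Rightarrow g_0(q)\sqrt{\beta_\infty}\,\sigma_\infty\cdot N(0,1)$ by Lemma 4.

Consider next the mean. By the symmetry of $K$,
$$m_n(y)-r_n(y)=g(y)\int_{|\delta u|\le\eta}K(u)\,du+\frac{\delta^2}2\int_{|\delta u|\le\eta}u^2K(u)\,\frac{g(y+\delta u)-2g(y)+g(y-\delta u)}{(\delta u)^2}\,du .$$
For $|y-q|\le\eta$, the difference quotient is a value of $g''$ at a point within $|\delta u|$ of $y$. By dominated convergence, the last integral tends to $\kappa g''(q)$ as $(y,\delta)\to(q,0)$. Also, $g(q)=0$ and Lemma 3 give $\sqrt{n\delta}\,g(\hat q)=O_p(\sqrt\delta)$. Since $\sqrt{n\delta}\,\delta^2\to\sqrt c$,
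$$\sqrt{n\delta}\,[m_n(\hat q)-r_n(\hat q)]\xrightarrow{P}\tfrac12\sqrt c\,\kappa g''(q)=g_0(q)\mu_\infty .$$
Slutsky's theorem applied to (9) now proves (7).

Finally, for every $y$, the ratio $|r_n(y)|/\delta^2$ is at most each of
$$\frac{\|g\|_1}{\eta^3}\sup_{|u|>\eta/\delta}|u|^3K(u)\qquad\text{and}\qquad\frac{\|g\|_\infty}{\eta^2}\int_{|u|>\eta/\delta}u^2K(u)\,du. \tag{10}$$
Under either additional condition, one of these bounds tends to zero. Hence $B_n\xrightarrow{P}0$, and (8) follows. □

**REMARK 2:** Under the conditions of Lemma 1, $\lambda$ may be replaced by $q'_\alpha(\theta)$ in both theorems. For terminating simulations, $\beta_\infty=1$ automatically. If $\beta_n$ does not converge, the same proof gives Theorem 2 along every subsequence on which it does.

## 4. COMPARISON AND EXAMPLES

The smoothness, moment and mixing conditions of [2] imply those needed for Theorem 1 and (7). The bandwidth conditions there, $\sup_n(n\delta^{5/2})^{-1}<\infty$ for consistency and $\sup_n(n\delta^3)^{-1}<\infty$ for normality, both imply $n\delta^2\to\infty$. Our statements otherwise differ from those of [2] in four respects, and none of them loses a valid case.

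1. *The bias constant.* The formula for $\mu_\infty$ in [2] has $c$ in place of $\sqrt c/2$. The two agree when $c=0$, the case used there for confidence intervals.

2. *The variance.* Theorem 4 of [2] is stated in terms of $\lim\beta_n$, so it presupposes that this limit exists. The comparison argument given there for its existence shows only that $\beta_n$ is bounded.

3. *The target.* Assumptions 1–3 of [2] serve only to obtain $q'_\alpha(\theta)=\lambda$. By Theorem 1, the conclusions of [2] can hold only when this identity does. Our theorems apply to $q'_\alpha(\theta)$ whenever it holds, whether or not it comes from Lemma 1.

4. *The tail term.* Assumption 5 of [2] makes $g_1'$ integrable, and hence $g_1$ bounded. Repeating the argument of [2] for the denominator calls for the same condition on $g_0$, although it is not stated. With that condition, $g$ is bounded and (8) holds. Without it, the next proposition shows that (7) still yields (8) in every case where (8) is true.

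**PROPOSITION 1:** Suppose that the conditions for (7) hold and $g_1$ is bounded. Then (8) holds if and only if $B_n\xrightarrow{P}0$.

**PROOF:** Sufficiency follows from (7). For necessity, apply the second bound in (10) to $g_1$ to obtain
$$B_n=o_p(1)-\lambda Y_n,\qquad Y_n=\frac{\sqrt{n\delta}}{Q_n}\int_{|\delta u|>\eta}K(u)\,g_0(\hat q-\delta u)\,du\ge0. \tag{11}$$
Let $A_n=\sqrt{n\delta}(\bar V_n-\lambda)$. By (7) and (8), $A_n+\lambda Y_n$ and $A_n$ have the same limit law. So $\arctan(A_n+\lambda Y_n)-\arctan A_n$ has mean tending to zero. It has constant sign, so it tends to zero in probability. Both sequences are tight, and therefore $\lambda Y_n\xrightarrow{P}0$. □

The following examples satisfy the stated assumptions of [2] and show that each amendment is needed. In all of them, $\delta=n^{-1/5}$ and the sensitivity is taken at $\theta=0$. Unless we say otherwise, $\alpha=1/2$, $K$ is the normal density, the observations are independent, and $L(\theta)=L+\theta D$ for small $|\theta|$.

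### 4.1. A Bias Example

Let $L$ and $N$ be independent standard normal variables, $D=L+N$ and $\alpha\ne1/2$. Then $g(x)=(x-q)g_0(x)$, so $g''(q)=2g_0'(q)\ne0$. Here $c=1$, and the asymptotic mean stated in [2] is twice the nonzero mean in (8).

### 4.2. A Variance Example

Let $U_i,N_i$ be standard normal and let $J_i$ be uniform on $\{0,1\}$, all independent. Put $\zeta(x)=(-1)^k$ when $e^{-(k+1)^2}<|x|\le e^{-k^2}$ for an integer $k\ge0$, and $\zeta(x)=1$ otherwise. Define
$$(L_i,D_i)=\begin{cases}(U_i,N_i),&J_i=0,\\ (U_{i-1},\,\zeta(U_{i-1})N_{i-1}),&J_i=1.\end{cases}$$
This sequence is stationary, each pair is standard bivariate normal, and $\phi(d)=0$ for $d\ge2$. Here $q=\lambda=0$. Observations $i$ and $i+1$ share $N_i$ exactly when $(J_i,J_{i+1})=(0,1)$, so
$$\beta_n=1+\frac{n-1}{2n}\cdot\frac{\int\zeta(\delta u)K(u)^2g_0(\delta u)\,du}{\int K(u)^2g_0(\delta u)\,du}.$$
Take $n=\lceil e^{5(k^2+k)}\rceil$. For each fixed $u\neq0$, we then have $\zeta(\delta u)=(-1)^k$ for all large $k$. Thus $\beta_n\to3/2$ along even $k$ and $\beta_n\to1/2$ along odd $k$. Since $\sigma_\infty>0$, Remark 2 shows that $\sqrt{n\delta}(\bar V_n-\lambda)$ has no limit law.

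### 4.3. A Pathwise Derivative Example

Let $U,N$ be independent standard normal variables. Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$ and $|\psi'|\le1/2$. Put $L(0)=U$ and
$$L(\theta)=U+\theta N+\theta\psi(z),\qquad z=(U+\theta N)/\theta,\qquad\theta\ne0 .$$
Almost surely $\psi(z)=0$ for all small $\theta\neq 0$, so $D(0)=N$ and $\lambda=0$. For $\theta\ne0$,
$$D(\theta)=N+\psi(z)-(z-N)\psi'(z),$$
which is at most $C(1+|N|)$ in absolute value. Moreover, $L(\theta)$ is the image of $U+\theta N$ under the increasing diffeomorphism $x\mapsto x+\theta\psi(x/\theta)$. So its density and $E[D(\theta)\mid L(\theta)=x]$ are continuous in $x$, and its median is $\theta$. Assumptions 1–3 of [2] therefore hold, yet $q'_\alpha(0)=1\ne\lambda$. Thus the condition on $\partial_\theta F$ in Lemma 1 cannot simply be deleted.

### 4.4. A Kernel Tail Example

Let $g_0(x)=1/(\pi\sqrt{1-x^2})$ on $(-1,1)$, and let $D=\psi(L)+N$. Here $N$ is uniform on $[-1,1]$ and independent of $L$, while $\psi$ is smooth, supported in $[-1/2,1/2]$, and equal to 1 near 0. Then $g_1=\psi g_0$ is smooth and compactly supported, $q=0$, and $q'_\alpha(0)=\lambda=1$. Take $\eta=1/4$.

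Let $b\ge0$ be smooth, even, compactly supported, and equal to 1 on $[-1,1]$. With a normalizing constant $c_0$, put
$$K(u)=c_0\sum_{k\ge0}5^{-k}\,[\,b(u-2^k)+b(u+2^k)\,].$$
This kernel has a finite second moment. It and each of its derivatives are bounded and $O(|u|^{-\log_25})$, so it satisfies Assumption 4 of [2].

Take $n=32^k$, so that $\delta=2^{-k}$ and $\sqrt{n\delta}=\delta^{-2}$. With probability tending to one, $|\hat q|\le\delta/2$. On that event, $K((\hat q-x)/\delta)\ge c_05^{-k}$ for all $x\in(1-\delta/2,1)$. This interval has $g_0$-mass of order $\delta^{1/2}$. So, for some $c_1>0$ and with probability tending to one,
$$Y_n\ge c_1\,\delta^{-2}\cdot5^{-k}\delta^{-1}\cdot\delta^{1/2}=c_1\big(\sqrt{32}/5\big)^k\to\infty .$$
By (7) and (11), $\sqrt{n\delta}(\bar V_n-\lambda)\to-\infty$ in probability along this subsequence.

## 5. CONCLUSIONS

The limit theory of the kernel estimator follows from one covariance inequality. That inequality locates the sample quantile, bounds the derivative of the centered kernel sum, and makes the error in the characteristic function almost subadditive. With the amendments of Section 4, this proves the theorems of Liu and Hong for terminating and steady-state simulations together, for continuously differentiable kernels satisfying Assumption 1 and with $n\delta_n^2\to\infty$ as the lower bound on the bandwidth.

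## APPENDIX

**PROOF OF LEMMA 1:** Let $\chi$ be a continuous probability density supported in a small interval around $q$. By Fubini's theorem,
$$\int\chi(x)F(x;\vartheta)\,dx=E\Big[\int_{L(\vartheta)}^\infty\chi(x)\,dx\Big].$$
Differentiate at $\vartheta=\theta$. Dominated convergence applies on the left because $\partial_\theta F$ is bounded near $(q,\theta)$, and on the right by the Lipschitz condition. This gives
$$\int\chi(x)\,\partial_\theta F(x;\theta)\,dx=-E[\chi(L)D]=-\int\chi(x)g_1(x)\,dx .$$
Shrinking the support of $\chi$ to $q$ yields $\partial_\theta F(q;\theta)=-g_1(q)$. Also $\partial_xF(q;\theta)=g_0(q)$. Since $\partial_\theta F$ is continuous at $(q,\theta)$, $F$ is differentiable there. Differentiating $F(q_\alpha(\vartheta);\vartheta)=\alpha$ gives $g_0(q)q'_\alpha(\theta)=g_1(q)$. □

**PROOF OF LEMMA 2:** Choose $a>0$ such that $w$ is bounded on $[q-2a,q+2a]$, and let $|y-q|\le a$. The integral over $|\delta u|\le a$ tends to $w(q)\int H$ by dominated convergence. The remaining integral has absolute value at most
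$$\frac{\|w\|_1}{\delta}\sup_{|u|>a/\delta}|H(u)|\le\frac{\|w\|_1}{a}\sup_{|u|>a/\delta}|uH(u)|\to0 .\qquad\square$$
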